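# How competitive can pay-as-bid auction games be made?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vanelli, Como, and Fagnani showed that, for affine demand and quadratic costs, the pay-as-bid auction game with $K$-Lipschitz supply functions approaches perfect competition as $K$ grows. Their formulas give an error of order $1/K$ in price and quantities. We determine how much can be gained by choosing the strategy space differently. We assume complete information, at least two producers, all active at the competitive outcome, and demand slope and cost curvature bounded away from zero and infinity. If costs range over a sufficiently rich family, such as a box of quadratic costs, then no space of continuous supply functions yields the competitive outcome for all of them. Moreover, every space of $K$-Lipschitz functions has worst-case error of order at least $1/K^2$, even at its best coarse correlated equilibrium. This rate is sharp: for large $K$, we construct a (non-closed) space of $K$-Lipschitz functions in which pure Nash equilibria exist and all of them have error $O(1/K^2)$. Under uniform pricing, no common space of $K$-Lipschitz functions has pure equilibria that improve on the worst-case order $1/K$.

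## 1 Introduction

An electricity auction is specified by a pricing rule and by a set of admissible offers. The first choice, between uniform and pay-as-bid remuneration, has long been debated. Vanelli, Como, and Fagnani (2025) show that under pay-as-bid remuneration the second choice is also decisive. If all continuous non-decreasing supply functions are admitted, no pure equilibrium involves trade. If only the set $\mathrm{Lip}_K$ of $K$-Lipschitz ones is admitted, equilibria exist under their concavity assumptions. For affine demand and quadratic costs, these equilibria lie at distance of order $1/K$ from the competitive outcome.

Their game is defined for an arbitrary set of continuous supply functions, so one may ask which set is best. Can some set deliver perfect competition without passing to a limit? Among the sets with slopes at most $K$, can any do better than $\mathrm{Lip}_K$? The designer may know the demand and the range of possible costs, but not the costs themselves.

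Our first result is a pair of lower bounds that require no structure on the strategy space. Suppose that, as costs vary, the competitive price and the competitive quantity of one producer cover a rectangle. Then no space of continuous supply functions is exactly competitive for all costs (Theorem 1), and every subset of $\mathrm{Lip}_K$ has worst-case error of order at least $K^{-2}$ (Theorem 2). Both bounds allow producer-specific spaces and apply to all coarse correlated equilibria.

Our second result is that the order $K^{-2}$ is attained (Theorem 3). We construct a subset of $\mathrm{Lip}_K$ in which pure equilibria exist and all have error $O(K^{-2})$, uniformly over smooth strongly convex costs with competitive quantities bounded away from zero. The welfare loss thus falls from order $K^{-2}$ to the optimal order $K^{-4}$. Such a space has to treat different price levels differently: in the affine-quadratic case, no subset of $\mathrm{Lip}_K$ that is closed under upward price shifts has a lower equilibrium price than $\mathrm{Lip}_K$ (Proposition 1).

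The exponent has a simple origin. A producer receives the clearing price times its quantity, less a discount equal to the area under its supply function. For price to equal marginal cost, this discount should not depend on the quantity. Continuity of the bids makes that impossible, and with slopes at most $K$ the discount must vary by order $1/K$ over the range of quantities. In $\mathrm{Lip}_K$ the variation is spread out and becomes a markup of order $1/K$. Our space concentrates it in jumps of size $K^{-2}$, spaced $1/K$ apart. A producer located between two jumps does not move to the next one, because the move has a second-order cost, also of size $K^{-2}$.

### 1.1 Related literature

The closest work is Vanelli et al. (2023, 2025), from which we take the game and the observation that a best response minimizes the area under the bid. Other analyses of pay-as-bid markets keep the bid format fixed. Anderson et al. (2013) study mixtures of offer curves under uncertain demand. Caragiannis et al. (2025) compare the worst mixed equilibria of the two pricing rules when each producer bids one price. We are not aware of earlier bounds that hold over all strategy spaces of the pay-as-bid supply function game.

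Restricting bids is a known design instrument (Milgrom, 2010). Johari and Tsitsiklis (2011) use a one-parameter family of supply functions to bound the efficiency loss under uniform pricing, where unrestricted bids support a continuum of outcomes (Klemperer and Meyer, 1989). For price-quantity games, Dubey (1982) obtains competitive equilibria from a discontinuous trading rule, and Benassy (1986) gives necessary conditions indicating that discontinuities may be essential. Theorem 1 is in this spirit. However, it depends on the pricing rule and fails under uniform pricing (Proposition 5).

Three techniques are borrowed. The lower bounds add up incentive constraints along a cycle, as in Rochet (1987). The existence proof uses Dirichlet's approximation theorem. Unwanted equilibria are removed by a family of deviations with no best element, in the manner of the integer games of Maskin (1999).

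### 1.2 Structure of the paper

Section 2 presents the model and Section 3 the lower bounds. Section 4 constructs a strategy space with optimal rate. Section 5 compares the two pricing rules and Section 6 concludes. The proof of existence of equilibria is in the Appendix.

## 2 Model and problem formulation

This section recalls the game, defines the distance from perfect competition, and records the effect of a unilateral deviation.

### 2.1 Pay-as-bid auction games

Fix a constant $M\ge1$ and producers $i=1,\dots,n$, with $n\ge2$. The demand $D:[0,\hat p]\to\mathbb R_+$ is fixed and continuously differentiable, with $D(\hat p)=0$ and $1/M\le -D'\le M$. We put $Q=D(0)$.

**Definition 1 (Regular costs and rich families).** A profile $C=(C_1,\dots,C_n)$ of twice continuously differentiable costs on $\mathbb R_+$ is *regular* if $C_i(0)=0$, $C_i'(0)\ge0$, $1/M\le C_i''\le M$, and there is a *competitive outcome* $(p^\circ,q^\circ)$ with

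$$C_i'(q_i^\circ)=p^\circ,\qquad q_i^\circ\ge 1/M,\qquad \sum_i q_i^\circ=D(p^\circ).$$

A family $\mathcal F$ of regular profiles is *rich* if its pairs $(p^\circ,q_1^\circ)$ cover a rectangle $\mathcal R=[p_0,p_0+w]\times[q_0,q_0+2w]$ with $w>0$.

The competitive outcome is unique, and $M^{-2}\le p^\circ\le\hat p-M^{-2}$.

**Example 1 (The quadratic family).** Let $D(p)=\gamma(\hat p-p)$ and $C_i(q)=bq+c_iq^2/2$. Here $\gamma>0$ and $b\in(0,\hat p)$ are fixed, while $c$ ranges over $[c_-,c_+]^n$ with $0<c_-<c_+$. These profiles are regular for $M$ large enough. The family is rich: any market-clearing $(p,q)$ close to the competitive outcome of an interior profile is competitive for $c_i=(p-b)/q_i$.

Let $\mathcal C_0^\uparrow$ be the set of continuous non-decreasing functions $F:[0,\hat p]\to\mathbb R_+$ with $F(0)=0$. Let $\mathrm{Lip}_K$ be its subset of $K$-Lipschitz functions, and write $I_F(p)=\int_0^pF(s)\,ds$.

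Producer $i$ bids a function $S_i$ from a non-empty strategy space $\mathcal A_i\subseteq\mathcal C_0^\uparrow$. The clearing price $p^*=p^*(S)$ is the unique solution of $D(p^*)=\sum_iS_i(p^*)$. Producer $i$ sells $q_i=S_i(p^*)$ and has utility

$$u_i(S)=p^*q_i-I_{S_i}(p^*)-C_i(q_i).$$

When all spaces equal $\mathcal A$, this is the $\mathcal A$-pay-as-bid ($\mathcal A$-PAB) auction game of Vanelli et al. (2025).

### 2.2 Equilibria and competitive gap

By Nash equilibrium we always mean a pure one. A *coarse correlated equilibrium* is a random profile $S$ such that $\mathbb E\,u_i(S)\ge\mathbb E\,u_i(F,S_{-i})$ for every $i$ and every $F\in\mathcal A_i$. Pure and mixed equilibria are special cases.

**Definition 2 (Competitive gap).** The *gap* of a profile $S$ is

$$g(S)=\max\{|p^*-p^\circ|,\,|q_1-q_1^\circ|,\dots,|q_n-q_n^\circ|\}.$$

The gap of a random profile is $(\mathbb E\,g(S)^2)^{1/2}$.

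The welfare $\int_0^{\sum_i q_i}D^{-1}-\sum_iC_i(q_i)$ is strongly concave, has bounded Hessian, and is stationary at $q^\circ$. Hence the welfare loss lies between two positive multiples of $g(S)^2$, with constants depending only on $n$ and $M$.

### 2.3 Unilateral deviations

Suppose that producer $i$ bids $F$ and sells $x=F(r)$ at clearing price $r$. For any reference price $p$, its utility equals

$$px-C_i(x)-I_F(p)+J,\qquad J=\int_p^r(x-F(s))\,ds\in\big[0,\ |r-p|\,|F(r)-F(p)|\big].\tag{1}$$

We use the following notation for deviations. At the initial profile $S$, the clearing price is $p$, producer $i$ sells $q$, and its *markup* is $\mu=p-C_i'(q)$. After it deviates to $F$, the clearing price is $r$, it sells $q+\eta$, and its utility changes by $G$.

**Lemma 1.** *The number $\eta$ lies between $0$ and $F(p)-q$. Moreover, $\eta(r-p)\le0$ and $|r-p|\le M|\eta|$. For some $\theta\in[1/(2M),M/2]$ and $J$ as in (1),*

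$$G=(r-p)(q+\eta)+\mu\eta-\theta\eta^2+I_{S_i}(p)-I_F(r),\tag{2}$$

$$G=\mu\eta-\theta\eta^2+I_{S_i}(p)-I_F(p)+J.\tag{3}$$

*Proof.* The residual demand $Y=D-\sum_{j\ne i}S_j$ decreases at rate at least $1/M$. It satisfies $Y(p)=q$ and $Y(r)=F(r)=q+\eta$. If $r\ge p$, then $F(p)\le q+\eta\le q$, and both inequalities are reversed if $r\le p$. This gives the first three claims. Equations (2) and (3) follow from the definition of $u_i$, from (1), and from Taylor's formula for $C_i$ at $q$. ∎

## 3 Lower bounds on the competitive gap

We first examine the natural variants of $\mathrm{Lip}_K$, and then arbitrary strategy spaces.

### 3.1 Shift-invariant strategy spaces

For the quadratic family, define

$$\rho_K=\frac1K+\frac1{(n-1)K+\gamma},\qquad p_K=b+\frac{\gamma(\hat p-b)}{\gamma+\sum_i(c_i+\rho_K)^{-1}}.$$

By Corollary 1 and Theorem 3 of Vanelli et al. (2025), the $\mathrm{Lip}_K$-PAB auction game has Nash equilibria, and all of them have price $p_K$ and quantities $(p_K-b)/(c_i+\rho_K)$. Replacing $\rho_K$ by $0$ gives the competitive outcome. Thus both $p_K-p^\circ$ and the gap have exact order $1/K$.

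Call $\mathcal A$ *shift-invariant* if $F([\,\cdot-t]_+)\in\mathcal A$ whenever $F\in\mathcal A$ and $t\ge0$.

**Proposition 1.** *In the quadratic family, if $\mathcal A\subseteq\mathrm{Lip}_K$ is shift-invariant, then every Nash equilibrium of the $\mathcal A$-PAB auction game has clearing price at least $p_K$.*

*Proof.* Let a producer with $q>0$ shift its bid by a small $t>0$. Then $\eta\le0$ and $p\le r\le p+t$. The residual demand gives $|\eta|\le((n-1)K+\gamma)(r-p)$, and the producer's own bid gives $|\eta|\le K(p+t-r)$. Hence $\rho_K|\eta|\le t$. Moreover,

$$I_{S_i}(p)-I_F(r)=\int_{r-t}^pS_i(s)\,ds\ge(p+t-r)(q+\eta).$$

By (2), $0\ge t(q+\eta)+\mu\eta-\theta\eta^2$. Dividing by $t$ and letting $t\to0$ yields $\mu\ge\rho_Kq$. Thus $q_i\le[p-b]_+/(c_i+\rho_K)$ for every $i$. Summing over $i$ and using market clearing gives $p\ge p_K$. ∎

Another natural idea is to allow unbounded slopes while keeping the space compact, for instance through a Hölder condition. This destroys existence.

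**Proposition 2.** *Let $\omega$ be a strictly concave increasing bijection of $\mathbb R_+$. Let $\mathcal A_\omega$ consist of all $F\in\mathcal C_0^\uparrow$ with $|F(s)-F(s')|\le\omega(|s-s'|)$ for all $s,s'$. For every profile in the quadratic family, the $\mathcal A_\omega$-PAB auction game has no Nash equilibrium.*

*Proof.* A bid through $(r,x)$ exists if and only if $0\le x\le\omega(r)$. The smallest one is $s\mapsto[x-\omega([r-s]_+)]_+$, and its area on $[0,r]$ is $\Omega(x)=\int_0^x\omega^{-1}$. At an equilibrium with price $p$, each $S_i$ therefore agrees on $[0,p]$ with the smallest bid through $(p,q_i)$. Also, $(p,q_i)$ maximizes $rx-\Omega(x)-C_i(x)$ over the attainable points of the residual demand.

We have $p>b$, since either $p=\hat p$ or some producer sells a positive quantity with non-negative utility. As $\Omega(x)=o(x)$, an inactive producer would gain by selling a small quantity. Hence all $t_j=\omega^{-1}(q_j)$ are positive and $p<\hat p$. Since $S_j(p-t_j)=0$, for small $h>0$ we have

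$$S_j(p+h)-q_j\le\omega(t_j+h)-\omega(t_j)\le h\,\omega_+'(t_j),\qquad q_j-S_j(p-h)=\omega(h)\ge h\,\frac{\omega(t_j)}{t_j}.$$

Put $B_+=\gamma+\sum_{j\ne1}\omega_+'(t_j)$ and $B_-=\gamma+\sum_{j\ne1}\omega(t_j)/t_j$. Strict concavity gives $B_+<B_-$.

A small move of producer 1 along its residual demand changes its utility by $q_1(r-p)+\lambda\eta+o(\eta)$, where $\lambda=p-t_1-C_1'(q_1)$. Taking $\eta<0$ gives $\lambda\ge q_1/B_+$. In particular $p>t_1$, so small $\eta>0$ are attainable too. These give $\lambda\le q_1/B_-$, a contradiction. ∎

### 3.2 Arbitrary strategy spaces

**Theorem 1.** *Let $\mathcal F$ be rich and let $\mathcal A_1,\dots,\mathcal A_n\subseteq\mathcal C_0^\uparrow$ be arbitrary strategy spaces. Then, for some $C\in\mathcal F$, no coarse correlated equilibrium has gap zero.*

*Proof.* Suppose otherwise. For each $(p,q)\in\mathcal R$, choose costs with $(p^\circ,q_1^\circ)=(p,q)$ and an equilibrium $S$ with gap zero. Put $\varphi(p,q)=\mathbb E\,I_{S_1}(p)$. The markup is zero almost surely, so Lemma 1 gives

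$$\varphi(p,q)\le I_F(p)+\tfrac M2(F(p)-q)^2\qquad\text{for all }F\in\mathcal A_1.\tag{4}$$

Some realization $F^{p,q}$ of $S_1$ satisfies $F^{p,q}(p)=q$ and $I_{F^{p,q}}(p)\le\varphi(p,q)$. Using these bids in (4) gives $|\varphi(p,q)-\varphi(p,q')|\le\frac M2(q-q')^2$. Hence $\varphi(p,q)=\varphi(p)$ does not depend on $q$.

Fix $p\in(p_0,p_0+w)$ and $q\in(q_0,q_0+2w)$, and let $F=F^{p,q}$. By continuity, $(r,F(r))\in\mathcal R$ for $r$ near $p$. Applying (4) at that point gives

$$\varphi(r)\le I_F(r)\le\varphi(p)+\int_p^rF(s)\,ds.$$

Take $q=q_0+w/2$ when $r>p$, and $q=q_0+3w/2$ when $r<p$. In both cases,

$$\varphi(r)<\varphi(p)+(q_0+w)(r-p)$$

for $r\ne p$ close to $p$. So every point of $(p_0,p_0+w)$ is a strict local maximum of $s\mapsto\varphi(s)-(q_0+w)s$. However, any real function has at most countably many strict local maxima, because each is the unique maximizer on some interval with rational endpoints. ∎

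A bound on the slopes makes this obstruction quantitative.

**Theorem 2.** *Let $\mathcal F$ be rich and $K\ge1$. Let $\mathcal A_1\subseteq\mathrm{Lip}_K$ and $\mathcal A_2,\dots,\mathcal A_n\subseteq\mathcal C_0^\uparrow$ be arbitrary strategy spaces. Then, for some $C\in\mathcal F$, every coarse correlated equilibrium has gap larger than*

$$\varepsilon=\frac{w}{100MK^2}.$$

*Proof.* Suppose otherwise, and put $\delta=K\varepsilon\le w/100$. For each $(p,q)\in\mathcal R$, choose costs with $(p^\circ,q_1^\circ)=(p,q)$ and an equilibrium $S$ with gap at most $\varepsilon$. Let $S^{p,q}$ be the random bid of producer 1. Define $\varphi(p,q)=\mathbb E\,I_{S^{p,q}}(p)$ and $\psi(p)=\inf_q\varphi(p,q)$, the infimum being over $[q_0,q_0+2w]$.

*Step 1: the incentive constraint.* Let $g$ be the realized gap. Since $|S^{p,q}(p)-q|\le(K+1)g$, we have

$$\mathbb E\,(S^{p,q}(p)-q)^2\le4\delta^2.\tag{5}$$

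Let $\pi=pq-C_1(q)=\max_x\,(px-C_1(x))$. By (1),

$$u_1(S)\le\pi-I_{S^{p,q}}(p)+Kg^2.$$

After a deviation to $F\in\mathcal A_1$, producer 1 sells a quantity $x$ between its previous quantity and $F(p^*(S))$, by Lemma 1. Thus $|x-q|\le|F(p)-q|+Kg$. Since $px-C_1(x)\ge\pi-\frac M2(x-q)^2$, (1) gives

$$u_1(F,S_{-1})\ge\pi-I_F(p)-M(F(p)-q)^2-MK^2g^2.$$

Taking expectations and using the equilibrium condition, we obtain

$$\varphi(p,q)\le I_F(p)+M(F(p)-q)^2+2M\delta^2\qquad\text{for all }F\in\mathcal A_1.\tag{6}$$

*Step 2: changing the quantity.* Let $|q-q'|\le\delta$. Averaging (6) over $F=S^{p,q'}$ and using (5) gives $\varphi(p,q)\le\varphi(p,q')+11M\delta^2$. Any two quantities in $[q_0,q_0+2w]$ are joined by at most $2w/\delta+1$ such steps. Hence

$$\varphi(p,q)\le\psi(p)+11M\delta(2w+\delta).\tag{7}$$

*Step 3: changing the price.* Put $h=w/K$ and $p_1=p_0+h$. Let $F$ be a realization of $S^{p_0,q_0}$. It rises by at most $w$ on $[p_0,p_1]$, so the distance from $F(p_1)$ to $[q_0,q_0+2w]$ is at most $|F(p_0)-q_0|$. Also,

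$$I_F(p_1)\le I_F(p_0)+h(F(p_0)+w/2).$$

Apply (6) at the price $p_1$ and at the quantity in $[q_0,q_0+2w]$ nearest to $F(p_1)$. Averaging over $F$ and using (5), we get

$$\psi(p_1)\le\varphi(p_0,q_0)+h(q_0+w/2+2\delta)+6M\delta^2.$$

Following $S^{p_1,q_0+2w}$ backwards from $p_1$ to $p_0$ gives, in the same way,

$$\psi(p_0)\le\varphi(p_1,q_0+2w)-h(q_0+3w/2-2\delta)+6M\delta^2.$$

Adding the last two inequalities and applying (7) twice yields

$$h(w-4\delta)\le44Mw\delta+34M\delta^2\le45Mw\delta=0.45\,hw.$$

This contradicts $\delta\le w/100$. ∎

## 4 A strategy space with optimal rate

We now show that Theorem 2 gives the right order. In this section and in the Appendix, "large $K$" and the constants in $O(\cdot)$ depend only on $n$, $M$, and $Q$.

### 4.1 Construction and basic properties

Fix the constants

$$R=\lceil36M^2\rceil,\qquad H=R^n,\qquad\Lambda=130H^2M^3+1100n^2MQ.$$

For $K\ge2\Lambda$, define

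$$\kappa=\frac K2,\qquad\ell=\frac\Lambda\kappa,\qquad\tau=\frac\ell\kappa,\qquad N=\Big\lfloor\frac\kappa\Lambda\Big\rfloor,\qquad\Delta=\frac\ell N,\qquad y_0=\sqrt{8Q\ell}.$$

Then $\Lambda\tau\le\Delta\le2\Lambda\tau$. The coarse quantity step $\ell$ has order $K^{-1}$. The fine quantity step $\Delta$ and the price step $\tau$ have order $K^{-2}$.

Divide the price axis into windows $W_k=[3k\tau,3(k+1)\tau]$, for $k=0,1,\dots$. Let $j(k)\in\{1,\dots,H\}$ be congruent to $k$ modulo $H$. The set of *switching prices* is

$$T=\bigcup_{k\ge0}\Big\{t\in W_k:\ \kappa t\in\frac{\Delta}{j(k)}\mathbb Z\Big\}.$$

Since $\kappa\tau=N\Delta$, the endpoints of each window belong to its grid. Consecutive points $t,t'$ of $T$ therefore satisfy $\kappa|t-t'|\le\Delta$.

**Definition 3 (Switching and catch-up bids).** For integers $m\ge0$, let $L_m(p)=\kappa p-m\ell$. The space $\mathcal A_K^*$ consists of the *switching bids*

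$$F_{m,t}(p)=\big[L_m(p)+\min\{\ell,\ \kappa[p-t]_+\}\big]_+,\qquad m\ge1,\ t\in T,$$

and the *catch-up bids*

$$U_{m,y}(p)=\big[\min\{L_m(p),\ 2L_m(p)-y\}\big]_+,\qquad m\ge0,\ 0\le y<y_0.$$

A switching bid follows $L_m$ up to the price $t$, and then moves with slope $K$ to the next line $L_{m-1}$. A catch-up bid starts late and joins $L_m$ at the small quantity $y$. All these bids belong to $\mathrm{Lip}_K$, lie below $L_0$, and have slope at least $\kappa$ wherever they are positive.

We call $x-L_m(p)$ the *height* of the point $(p,x)$ above $L_m$. *Strip $m$* is the set of points with $x\ge y_0$ and height strictly between $0$ and $\ell$.

**Lemma 2.** *Let $F\in\mathcal A_K^*$ and $x=F(p)\le Q$.*

*(i) We have $x^2/(2\kappa)-2Q\tau\le I_F(p)\le x^2/(2\kappa)$. For switching bids, $2Q\tau$ can be replaced by $Q\tau$.*

*(ii) If $F=U_{m,y}$ and $x\ge y$ with $x>0$, then $x=L_m(p)$ and $I_F(p)=x^2/(2\kappa)-y^2/(4\kappa)$.*

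*(iii) If $(p,x)$ lies in strip $m$, then $F=F_{m,t}$, where $\kappa(p-t)$ is the height of $(p,x)$.*

*Proof.* Claim (ii) follows by direct integration. The upper bound in (i) holds because the slope is at least $\kappa$ where $F$ is positive. A switching bid lies between $[L_m]_+$ and $[L_m]_++\ell$, so

$$I_F(p)\ge[x-\ell]_+^2/(2\kappa)\ge x^2/(2\kappa)-Q\tau.$$

A catch-up bid has $I_F(p)=x^2/(2\kappa)-\min\{x,y\}^2/(4\kappa)$, and $y_0^2/(4\kappa)=2Q\tau$. This proves (i). At quantities of at least $y_0$, a bid is off the lines $L_m$ only while it is switching, which gives (iii). ∎

The next lemma shows that, within a strip, a producer behaves like a price taker up to an error of order $\tau$ in its markup. Note that any deviation changes the height of the producer's outcome by $\eta-\kappa(r-p)$.

**Lemma 3.** *Consider a unilateral deviation in the $\mathcal A_K^*$-PAB auction game.*

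*(i) Suppose that some rival initially sells more than $|\eta|$, or that $r\ge p$ and some rival initially sells a positive quantity. Then $\kappa|r-p|\le|\eta|$.*

*(ii) Suppose that $\kappa|r-p|\le|\eta|$ and that $(p,q)$ and $(r,q+\eta)$ both lie in strip $m$, so that $S_i=F_{m,t}$ and $F=F_{m,t'}$. Put $\alpha=\kappa(t-t')$. Then $\eta$ has the sign of $\alpha$, and*

$$|\alpha|/3\le|\eta|\le|\alpha|,\qquad|G-\mu\eta+\theta\eta^2|\le8\tau|\eta|.$$

*Proof.* (i) The rival's supply changes by at most $|\eta|$ between $p$ and $r$. It stays positive there, so its slope is at least $\kappa$.

(ii) We have $q=2\kappa p-m\ell-\kappa t$ and $q+\eta=2\kappa r-m\ell-\kappa t'$. Hence $\alpha=\eta-2\kappa(r-p)$. As $\eta$ and $r-p$ have opposite signs, the claims on $\eta$ follow.

The height changes in absolute value by $|\eta|+\kappa|r-p|<\ell$, so $|\eta|<\ell$ and $|r-p|<\tau$. Together with $p-t<\tau$ and $r-t'<\tau$, this gives $p-\min\{t,t'\}<2\tau$. The two bids agree below $\min\{t,t'\}$ and differ everywhere by at most $|\alpha|$. Thus

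$$|I_{S_i}(p)-I_F(p)|\le2\tau|\alpha|\le6\tau|\eta|.$$

Finally, $0\le J\le K(r-p)^2\le2\eta^2/\kappa\le2\tau|\eta|$. The estimate on $G$ now follows from (3). ∎

### 4.2 Existence and characterization of Nash equilibria

**Proposition 3.** *For large $K$ and every regular cost profile, the $\mathcal A_K^*$-PAB auction game has a Nash equilibrium consisting of switching bids.*

The proof is in the Appendix. Its difficulty is that every producer must be close to its competitive quantity, on the fine grid, and far from the lines $L_m$, all at one price. The grid varies from window to window to make this possible.

**Proposition 4.** *For large $K$ and every regular cost profile, every Nash equilibrium $S$ of the $\mathcal A_K^*$-PAB auction game satisfies $g(S)\le M^2\Delta+16M\tau$.*

*Proof.* Let $p$ be the clearing price, and let $q_i$ and $\mu_i$ be the quantities and markups.

*Step 1: all producers are active and markups are small.* Put $\xi=\kappa^{-1/2}$, so that $\ell\le\xi$ for large $K$. Let $x_m$ be the quantity sold by producer $i$ after deviating to $U_{m,0}=[L_m]_+$. By Lemma 1, $x_0\ge q_i$ and $0\le x_m-x_{m+1}\le\ell$. Also, $x_m=0$ for large $m$. By (2) and Lemma 2(i), each of these deviations satisfies

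$$0\ge(r-p)(q_i+\eta)+\mu_i\eta-\tfrac M2\eta^2-\tfrac12Q^2\xi^2.\tag{8}$$

If $q_i\ge2\xi$, one of them has $\eta\in[-2\xi,-\xi]$. Then $r\ge p$, and (8) gives $\mu_i\ge-O(\xi)$. If $p<p^\circ$, some producer has $q_i>q_i^\circ\ge2\xi$, and hence $\mu_i<p-p^\circ$. It follows that $p\ge p^\circ-O(\xi)$.

The deviation to $L_0$ lowers the price to at most $Q/\kappa$, so $x_0-q_i\ge(p-Q/\kappa)/M\ge2\xi$. Thus every producer also has a deviation with $\eta\in[\xi,2\xi]$. Using $p-r\le M\eta$ in (8) gives $\mu_i\le Mq_i+O(\xi)$. On the other hand, if $q_i\le q_i^\circ$, then $\mu_i\ge(q_i^\circ-q_i)/M-O(\xi)$. Therefore $q_i\ge1/(3M^3)$ for all $i$ when $K$ is large.

Lemma 3(i) now applies to all small deviations. Using $p-r\le\eta/\kappa$ in (8) gives $\mu_i\le O(\xi)$. Hence $|\mu_i|=O(\xi)$ for all $i$.

*Step 2: no producer is close to a line.* No $S_i$ is a catch-up bid. Indeed, $q_i>y_0$, so raising $y$ slightly would preserve the outcome and reduce the area, by Lemma 2(ii). Hence $S_i=F_{m,t}$ for some $m$ and $t$.

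Suppose that $|q_i-L_{m'}(p)|\le3\Delta$ for some $m'\in\{m-1,m\}$. Let the producer deviate to $U_{m',y}$ with $y^2/(4\kappa)=3Q\tau/2$. This bid equals $L_{m'}(p)$ at $p$, so $|\eta|\le3\Delta$. By (2) and Lemmas 2 and 3(i),

$$G\ge\frac{Q\tau}2-|\eta|\Big(\frac{2Q}\kappa+|\mu_i|+\frac M2|\eta|\Big)=\frac{Q\tau}2-O(\xi\tau)>0.$$

This is impossible. So $(p,q_i)$ has height in $(3\Delta,\ell-3\Delta)$ above $L_m$.

*Step 3: markups have order $K^{-2}$.* Since $t>p-\tau>0$, the point $t$ has a neighbor in $T$ on each side. Let the producer deviate to $F_{m,t'}$, where $t'$ is either neighbor. Then $|\eta|\le\Delta$ by Lemma 1, and the height changes by at most $2\Delta$ by Lemma 3(i). The outcome stays in strip $m$, so Lemma 3(ii) applies. In particular $\eta\neq0$, and we can choose $t'$ so that $\mu_i\eta\ge0$. Since $G\le0$, we obtain

$$|\mu_i|\le\bar\mu:=M\Delta/2+8\tau.$$

Finally, $C_i'(q_i)-C_i'(q_i^\circ)=p-p^\circ-\mu_i$. If $p-p^\circ>\bar\mu$, then every $q_i$ exceeds $q_i^\circ$ while $D(p)<D(p^\circ)$, which contradicts market clearing. The case $p-p^\circ<-\bar\mu$ is symmetric. Hence $|p-p^\circ|\le\bar\mu$ and $|q_i-q_i^\circ|\le2M\bar\mu$. ∎

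We can now state the optimal rate. For a family $\mathcal F$, let $\Gamma(\mathcal A)$ be the supremum of the gap over all $C\in\mathcal F$ and all Nash equilibria of the $\mathcal A$-PAB auction game. Set $\Gamma(\mathcal A)=+\infty$ if some $C\in\mathcal F$ admits no Nash equilibrium.

**Theorem 3.** *There are constants $K_0$ and $\beta$, depending only on $n$, $M$, and $Q$, such that, for every rich family of regular cost profiles and every $K\ge K_0$,*

$$\frac{w}{100MK^2}\le\inf_{\emptyset\ne\mathcal A\subseteq\mathrm{Lip}_K}\Gamma(\mathcal A)\le\Gamma(\mathcal A_K^*)\le\frac\beta{K^2}.$$

*In particular, the optimal worst-case welfare loss has exact order $K^{-4}$.*

*Proof.* Combine Theorem 2 with Propositions 3 and 4, using $\tau=4\Lambda/K^2$ and $\Delta\le2\Lambda\tau$. ∎

**Remark 1.** The space $\mathcal A_K^*$ is not closed, because $y=y_0$ is excluded. This is used only in Step 2 above, to remove unwanted equilibria (see Jackson, 1992, for a critique of such devices). The switching bids alone form a finite, totally ordered set of functions on $[0,\hat p]$, and the profile in Proposition 3 remains an equilibrium on that set. So for the best equilibrium, the order in Theorem 2 is attained by a finite space of scalar bids.

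**Remark 2.** The gap concerns the clearing price and the allocation, not payments. By Lemma 2(i), in every Nash equilibrium of the $\mathcal A_K^*$-PAB auction game, producer $i$ is paid $p^\circ q_i^\circ-(q_i^\circ)^2/K+O(K^{-2})$. For large $K$, consumers thus pay slightly less than the competitive bill.

## 5 Comparison with uniform-price auctions

Under uniform pricing the utility is $p^*q_i-C_i(q_i)$. The first three claims of Lemma 1 still hold, and the gain from a deviation is

$$G=(r-p)(q+\eta)+\mu\eta-\theta\eta^2.\tag{9}$$

The two pricing rules can now be compared when the strategy space is optimized for each.

**Proposition 5.** *Consider uniform pricing with a common strategy space $\mathcal A$.*

*(i) There is a compact $\mathcal A\subseteq\mathcal C_0^\uparrow$ for which every regular cost profile admits a Nash equilibrium with gap zero.*

*(ii) For the quadratic family, all sufficiently large $K$, and every $\mathcal A\subseteq\mathrm{Lip}_K$, there is a cost profile for which every Nash equilibrium has gap larger than $1/(10nM^2K)$.*

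*Proof.* (i) As in Klemperer and Meyer (1989), the outcome is supported by the shape of the rivals' bids around it. Put $\lambda=\sqrt{2MQ}$, and let $\mathcal A$ consist of the functions

$$V_{p,q}(s)=\big[q+\lambda\operatorname{sgn}(s-p)\sqrt{|s-p|}\,\big]_+,\qquad p\in[0,\hat p],\quad0\le q\le\min\{Q,Mp\}.$$

They vanish at $0$ and form a compact set. Since $p^\circ\ge q_i^\circ/M$, each producer can bid $V_{p^\circ,q_i^\circ}$. This profile has gap zero and zero markups. By (9), a deviation with $r\le p^\circ$ is unprofitable. If $r>p^\circ$, the rivals' bids force $\eta^2\ge\lambda^2(r-p^\circ)$, so $G\le Q\eta^2/\lambda^2-\eta^2/(2M)=0$.

(ii) Put $\nu=1/(nM^2K)$. For sufficiently large $K\ge M$, the family contains a profile with $q_1^\circ-q_2^\circ=\nu/2$. Suppose that an equilibrium has gap at most $\nu/10$. Then

$$0.3\nu\le q_1-q_2\le0.7\nu,\qquad q_2\ge0.9/M,\qquad|\mu_1|\le0.2M\nu.$$

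Let producer 1 copy the bid of producer 2. By Lemma 1, $q_2-q_1\le\eta\le0$. Moreover, $\eta\ne0$, since otherwise $r=p$ and $q_1=q_2$. The residual demand is $nK$-Lipschitz, so $r-p\ge|\eta|/(nK)$. By (9),

$$G\ge|\eta|\,M\nu\,(0.9-0.2-0.35)>0,$$

a contradiction. ∎

The ranking of the two rules therefore depends on the regularity required of the bids. If only continuity is required, uniform pricing can support the competitive outcome throughout the quadratic family, while pay-as-bid pricing cannot. If all producers share a space with slopes at most $K$, pay-as-bid pricing achieves a gap of order $K^{-2}$, while pure equilibria under uniform pricing cannot improve on the worst-case order $K^{-1}$.

## 6 Conclusion

We have determined how far the competitive limit of Vanelli et al. (2025) can be improved through the choice of strategy space. Over a rich family of regular costs, no space of continuous supply functions is exactly competitive, and the optimal gap under a slope bound $K$ has order $K^{-2}$. In the quadratic family, the order $K^{-1}$ of the full Lipschitz space is the best possible among its shift-invariant subsets.

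Two questions remain open. The constants in our construction grow exponentially with $n$, so the result identifies the rate for a fixed number of producers but not the right dependence on $n$. Also, our upper bound covers pure equilibria of a non-closed space. We do not know whether a compact space can guarantee a gap of order $K^{-2}$ at all of its equilibria, pure or mixed.

## Appendix: Proof of Proposition 3

We use Dirichlet's theorem in the following form (Cassels, 1957, Chapter I). Given $n$ real numbers and a positive integer $R$, there is an integer $j$ with $1\le j\le R^n$ such that $j$ times each of the numbers is within $1/R$ of an integer.

*Step 1: choice of the grid.* Apply the theorem to the numbers $q_i^\circ/\Delta$, and put $d=\Delta/j$. There are $a_1,\dots,a_n\in d\mathbb Z$ with

$$|a_i-q_i^\circ|\le d/R,\qquad\text{where } \Lambda\tau/H\le d\le2\Lambda\tau.$$

Among $H$ consecutive windows, starting with one that contains $p^\circ$, choose $W_k$ with $j(k)=j$. All its points are within $3H\tau$ of $p^\circ$.

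*Step 2: avoiding the lines.* Let $\bar p$ range over $T\cap[(3k+1)\tau,(3k+2)\tau)$. Then $\kappa\bar p$ runs through all $jN$ residues of $d\mathbb Z$ modulo $\ell$. Let $z_i\in[0,\ell)$ be the residue of $a_i-\kappa\bar p$. For each $i$, at most $jN/(2n)+1$ choices of $\bar p$ violate

$$\frac\ell{4n}\le z_i\le\ell-\frac\ell{4n}.\tag{10}$$

Since $N>2n$ for large $K$, some $\bar p$ satisfies (10) for all $i$.

Write $a_i=L_{m_i}(\bar p)+z_i$. We have $m_i\ge1$, because $\kappa\bar p>a_i$ for large $K$. Put $t_i=\bar p-z_i/\kappa$. Then $\kappa t_i\in d\mathbb Z$, and $t_i$ lies in $W_k$ at distance at least $\tau/(4n)$ from its endpoints. In particular, $t_i\in T$. We show that the bids $S_i=F_{m_i,t_i}$ form a Nash equilibrium.

*Step 3: the outcome.* By (10), $S_i(s)=a_i+2\kappa(s-\bar p)$ whenever $|s-\bar p|\le\tau/(4n)$. The excess demand $X=D(\bar p)-\sum_ia_i$ satisfies

$$|X|\le3HM\tau+nd/R=O(\tau).$$

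For large $K$, the clearing price therefore satisfies $|p-\bar p|\le|X|/(2n\kappa)\le\tau/(16n)$. It follows that

$$|p-p^\circ|\le4H\tau,\qquad|q_i-q_i^\circ|\le\frac dR+\frac{|X|}n\le\frac{2d}R+2HM\tau.$$

Thus $|\mu_i|\le d/(18M)+6HM^2\tau$. Since $d\ge\Lambda\tau/H$ and $\Lambda>126H^2M^3$, we get

$$|\mu_i|+8\tau<\frac d{6M}.\tag{11}$$

For large $K$, we also have $|\mu_i|\le Q/\kappa$ and $q_i\ge1/(2M)$.

*Step 4: large deviations.* Consider a deviation of producer $i$ with $|\eta|\ge\ell/(16n)$. We have $(r-p)(q_i+\eta)\le Q|\eta|/\kappa$. This is trivial if $r\le p$, and follows from Lemma 3(i) otherwise. By Lemma 2(i),

$$I_{S_i}(p)-I_F(r)\le\frac{Q|\eta|}\kappa+2Q\tau\le(1+32n)\frac{Q|\eta|}\kappa.$$

Moreover, $\theta\eta^2\ge\Lambda|\eta|/(32nM\kappa)$. Substituting in (2) gives

$$G\le\frac{|\eta|}\kappa\Big((3+32n)Q-\frac\Lambda{32nM}\Big)<0,$$

because $\Lambda>1100n^2MQ$ and $n\ge2$.

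*Step 5: small deviations.* Suppose now that $|\eta|<\ell/(16n)$. Lemma 3(i) gives $\kappa|r-p|\le|\eta|$. The heights above $L_{m_i}$ before and after the deviation are

$$z_i+\kappa(p-\bar p)\qquad\text{and}\qquad z_i+\kappa(p-\bar p)+\eta-\kappa(r-p).$$

Both are within $3\ell/(16n)$ of $z_i$. By (10), both outcomes lie in strip $m_i$.

By Lemma 3(ii), the new bid is $F_{m_i,t'}$ with $\kappa|t'-t_i|\le3|\eta|<\ell/(4n)$. Hence $t'$ lies in the interior of $W_k$, and so $\kappa t'\in d\mathbb Z$. If $t'=t_i$, the bid has not changed. Otherwise $\kappa|t'-t_i|\ge d$, so $|\eta|\ge d/3$. Lemma 3(ii) and (11) then give

$$G\le|\eta|\Big(|\mu_i|+8\tau-\frac d{6M}\Big)<0.$$

No deviation is profitable. ∎
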